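\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\h}{\mathsf h}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cube}{\mathsf C}
\newcommand{\av}{\operatorname{av}}
\newcommand{\rem}{\operatorname{rem}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Breaking Square-Root Error Amplification\\ by Improper Learning on Product Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For misspecified autoregressive linear models of horizon $H$, the best Hellinger approximation factor of an efficient proper learner is $\Theta(\sqrt H)$. Jiang, Zhang, Li and Cai, who proved this, asked whether improper learners can do better. We show that they can reach $O(H^\eta)$ for every $\eta>0$ on a class that contains the instances behind the proper lower bound. In this class, contexts have independent coordinates over arbitrary finite alphabets, and features are polynomials of arbitrary degree in the context that depend on a bounded number of preceding tokens. The conditional target law is arbitrary. The running time is polynomial in the horizon, the dimension and the number of monomials, with an exponent independent of the degree, the alphabets and the marginals. The learner repairs the likelihood fit by simulating a local decoder from passive samples. On this class, dropping properness therefore lowers the optimal amplification exponent from $1/2$ to $0$. The question for arbitrary context laws and unbounded memory remains open.
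\end{abstract}

\section{Introduction}

A sequence model is rarely rich enough to contain the law that produced its training data. A natural goal is then an agnostic guarantee
\[
 \h^2(P,\widehat P)\le\varepsilon+C_{\rm apx}\cdot\OPT ,
\]
where $\h^2$ is the squared Hellinger distance between laws of whole trajectories and $\OPT$ is the error of the best model in the class. Rohatgi et al.\ \cite{rohatgi} showed that a constant factor is possible without computational constraints, whereas next-token prediction can lose a factor of order $H$. For binary autoregressive linear models, Jiang et al.\ \cite{jiang} reduced the factor to $O(\sqrt H)$ in polynomial time. They also proved that this is optimal for learners that return a parameter of the class, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Their lower bound comes from the need to use one parameter on every context. An efficient generator need not obey that constraint. The known lower bound for such generators excludes only factors $\exp(\log^{1-c}\max\{d,H\})$ \cite{rohatgi}. This leaves the following question \cite[Section~5]{jiang}.
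\begin{center}
\emph{Is the exponent $1/2$ caused by efficiency, or only by properness?}
\end{center}

\subsection{Our contributions}

\textbf{Efficient improper learning.} For product contexts, polynomial features and bounded token memory, we give a polynomial-time learner with factor $O(H^\eta)$ for every fixed $\eta>0$ (Theorem~\ref{thm:main}). To our knowledge, the best earlier factor on this class was the $O(\min\{d,\sqrt H\})$ of \cite{jiang}. The degree may grow with the instance and symbols may be arbitrarily rare, so the features need not be hypercontractive.

\textbf{The optimal exponents.} The hard instances of \cite{jiang} belong to this class, so its optimal proper factor is still $\Theta(\sqrt H)$. A routine adaptation of known parity reductions shows that the degree of our running time must grow as $\eta\to0$, if sparse noisy parities are hard (Proposition~\ref{prop:lower}).

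We do not settle the question for every feature map and context law. Section~\ref{sec:discussion} identifies where the restrictions are used.

\subsection{Technical overview}

Suppose that a predictor has error at most $\rho$ outside a set of contexts of mass $\beta$. A robust global refit may reduce its mean squared error to $\beta\rho^2$. Markov's inequality then gives error $\rho/R$ outside mass $R^2\beta$. The exceptional set grows as fast as the squared error shrinks, so repeating this argument gains nothing. We instead confine the influence of the exceptional set to a small neighborhood.

Through each context we pass a random Boolean cube of $\mathrm{poly}(H)$ contexts. Restricted to this cube, a low-degree function lies almost in a space whose dimension $\Lambda$ is a tiny power of $H$. Fitting in that space resists a small fraction of corrupted vertices. The learner has no labels at the vertices, but it does not need them. Components of much higher degree cancel on the cube, so the relevant local moments follow from global moments of moderate degree.

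The new prediction at $x$ is a median over cubes through $x$. The key point is that the probability of drawing a bad cube through $x$ is itself nearly a low-degree function of $x$, whatever ``bad'' means. On the finer cubes of the next round it therefore obeys a maximal inequality, and most of those cubes avoid the exceptional set \emph{entirely}. Each round divides the squared radius by $H^{1/T}$ and multiplies the exceptional mass by only $\Lambda^3\log H$. We can make $\Lambda$ small enough that the loss over all $T$ rounds is a small power of $H$.

Two more ingredients are needed. Corruption can hide in the randomness of the tokens, so we use a filter that controls second moments on most cubes and removes almost no good data. The mean of a token also depends nonlinearly on earlier logits, so we need a stable way to recover logits from low-degree local moments.

\subsection{Related work}

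Horizon-free rates under realizability are due to Foster et al.\ \cite{foster}. The constant factor of \cite{rohatgi} uses $\rho$-estimation \cite{baraud}, and Xu et al.\ \cite{xu} study a joint KL benchmark. The unrestricted improper question resembles agnostic learning of margin halfspaces, for which kernel methods face an almost inverse-linear barrier in the margin \cite{dls}. Robust regression under certifiable hypercontractivity \cite{kkm} applies to polynomial features, but the hypercontractivity constant grows exponentially with the degree and diverges for rare symbols.

Several of our tools are borrowed. Learning through low-degree projections goes back to \cite{lmn}, and to \cite{bow} for general product laws. Local correction by a vote over random restrictions comes from coding theory \cite{blr,bss}. Iterated local medians were used for univariate robust polynomial regression in \cite{kkp}, and our metric median is the one in \cite{hs}. Second-moment filtering is due to \cite{dkklms}, and its convex reweighting form under Hellinger misspecification follows \cite{jiang}. The new step is to nest cubes at several scales, so that a decoder simulated from passive samples can be iterated with little growth of its failure set.

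\section{Problem formulation and main results}

\subsection{Model, data and error}

We use the model of \cite{rohatgi,jiang}. A trajectory is a context $x$ followed by tokens $y\in\{0,1\}^H$. The model $Q_\theta$ draws $x$ from an unknown law $\cD$ and emits $y_h=1$ with probability $\sigma(\ip{\theta}{z_h})$. Here $\sigma$ is the logistic function and $z_h=\phi(x,y_{<h}1)-\phi(x,y_{<h}0)$. The parameter ranges over a closed convex set $\Theta\subseteq\mathbb R^d$, with $\|\theta\|,\|\phi\|\le\sqrt d$ and $|\ip{\theta}{\phi}|\le1$. The learner has oracles for $\phi$ and for projection onto $\Theta$.

The data are independent trajectories from a law $P$ with context marginal $\cD$ and arbitrary conditional law $p(y\mid x)$. We write $\h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ and $\OPT=\min_\theta\h^2(P,Q_\theta)$. The output is a policy that generates $y$ from $x$, and $\widehat P$ is its joint law with marginal $\cD$.

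Let $\mathcal X=\Omega_1\times\dots\times\Omega_m$, with known finite alphabets. A function on $\mathcal X$ has \emph{degree at most $D$} if it is a sum of functions of at most $D$ coordinates each. The number of monomials, that is, of assignments to at most $D$ coordinates, is
\[
 N_D=\sum_{|S|\le D}\ \prod_{i\in S}|\Omega_i| .
\]
Splitting an assignment into pieces shows that $N_{aD}\le N_D^{\,a}$ for integers $a\ge1$.

\begin{definition}[Product instances]
An instance is a \emph{product instance of degree $D\ge1$ and memory $\ell\ge0$} if
\begin{itemize}
\item $\cD$ is a product law on $\mathcal X$;
\item $z_h$ depends on $y_{<h}$ only through the string $s_h$ of its last $\min\{\ell,h-1\}$ tokens;
\item for each $h$ and each value of $s_h$, the vector $z_h$ has degree at most $D$ in $x$.
\end{itemize}
We write $N=N_D$.
\end{definition}

If the features list all monomials, then $N\le d$. If they list all parities of at most $D$ bits, then $N\le d^2$.

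\subsection{Main results}

\begin{theorem}[Every positive exponent is achievable]\label{thm:main}
For every $\eta\in(0,1)$ and $\ell\ge0$ there are constants $A$ and $C_{\eta,\ell}$ and a learner with the following property. Let $0<\varepsilon,\delta<1/2$. On every product instance of memory $\ell$ and any given degree $D$, and for every conditional target law, the learner outputs with probability at least $1-\delta$ a policy satisfying
\[
 \h^2(P,\widehat P)\le\varepsilon+C_{\eta,\ell}\,H^{\eta}\,\OPT .
\]
Its sample size, training time and generation time are $O\bigl((dNH\log(2/\delta)/\varepsilon)^A\bigr)$.
\end{theorem}

The \emph{sparse parity assumption} states that there is $c_0>0$ with the following property. For every large fixed $k$ and every fixed noise rate in $(0,1/2)$, no algorithm running in time $O(m^{c_0k})$ can use uniform noisy examples of an unknown parity of $k$ among $m$ bits to predict it at a fresh uniform point with probability $2/3$.

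\begin{proposition}[Limits on the same class]\label{prop:lower}
Consider product instances of memory $0$, a small fixed accuracy and confidence $9/10$.
\begin{itemize}
\item[(a)] If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no proper learner running in time polynomial in $d,N,H$ has factor $o(\sqrt H)$, even for $D=3$.
\item[(b)] Under the sparse parity assumption, for every $A$ there is $\eta>0$ such that no learner with training and generation time $O((dNH)^A)$ has factor $O(H^\eta)$.
\end{itemize}
\end{proposition}

Under these assumptions, the achievable polynomial-time exponents are exactly $[1/2,\infty)$ for proper learners and $(0,\infty)$ for unrestricted learners.

\section{Efficient improper autoregressive learning}
\label{sec:upper}

Throughout this section, $C$ and $c$ denote positive constants that depend only on $\ell$. Norms of vectors and matrices are Euclidean and Frobenius, and $\|g\|_2^2=\E_{\cD}\|g(x)\|^2$. Fix a minimizer $v$ of the Hellinger error. Let $\Delta(x)$ be the squared Hellinger distance between the conditional laws of $P$ and $Q_v$ at $x$, so that $\E\Delta=\OPT$. Put
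\[
 \alpha=\OPT+\xi ,
\]
where the tolerance $\xi>0$ is chosen at the end. The learner uses $\xi$ but not $\alpha$. Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}[t]
\caption{Iterated local decoding}\label{alg}
\begin{algorithmic}[1]
\STATE fit the likelihood over $\Theta$; let $f_0=u_0$ be the resulting logit table
\FOR{$t=1$ {\bfseries to} $T=\lceil3/\eta\rceil$}
 \STATE on fresh data, solve the filtering program \eqref{eq:program} for the residual of $f_{t-1}$, obtaining $\widehat b$
 \STATE draw and store $O(N+\log(T/\delta))$ independent seeds of round-$t$ cubes
 \STATE define $f_t(x)$ as follows: root each seed at $x$, apply Lemma~\ref{lem:invert} with $\mu=\Pi_J(\widehat b+LM(f_{t-1}))$, and take the metric median of the fitted tables at the root
\ENDFOR
\STATE \textbf{return} the policy that generates from $q_{f_T(x)}$
\end{algorithmic}
\end{algorithm}

\subsection{Logit tables and the initial fit}

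A \emph{table} $a=(a_{h,s})$ assigns a logit to each position $h$ and state $s$, and defines a law $q_a$ on token sequences. Let $u(x)$ be the table of $Q_v$ at $x$. Its entries lie in $[-2,2]$ and have degree at most $D$. Put
\[
 \mathbf n(y)_{h,s,b}=\ind\{s_h=s,\ y_h=b\},\qquad M(a)=\E_{q_a}\mathbf n,\qquad \pi(a)_{h,s}=q_a(s_h=s).
\]
The first two moments of $\mathbf n$ are computable by dynamic programming. The next two lemmas are standard, and Appendix~\ref{app} proves them.

\begin{lemma}\label{lem:tokens}
Let $a,a'$ have entries in $[-3,3]$. Then $\pi(a)_{h,s}\ge\sigma(-3)^\ell$, and $\E_{q_a}\exp\ip{e}{\mathbf n-M(a)}\le\exp(C\|e\|^2)$ for every vector $e$. Moreover,
\[
 \h^2(q_a,q_{a'})\le\|a-a'\|^2/8,\qquad \|M(a)-M(a')\|\le C\|a-a'\| .
\]
\end{lemma}

\begin{lemma}\label{lem:mle}
With high probability and in polynomial time, likelihood fitting over $\Theta$ gives a parameter whose table $u_0(x)$ satisfies $\|u_0-u\|_2^2\le CH\alpha$.
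\end{lemma}

These lemmas prove Theorem~\ref{thm:main} for bounded $H$. We assume from now on that $H$ is large.

Let $c_1=\sigma(-3)^\ell\sigma'(3)$, and let $C_1\ge1$ be a Lipschitz constant of $\pi$ supplied by Lemma~\ref{lem:tokens}. Fix a polynomial $\widetilde\sigma$ with $|\sigma-\widetilde\sigma|\le c_1/(2C_1)$ on $[-3,3]$. Its degree $k$ depends only on $\ell$. We will need token statistics multiplied by powers of the initial logits, so we define the linear map
\[
 (L(x)X)_{i,h,s,b}=u_0(x)_{h,s}^{\,i}\,X_{h,s,b},\qquad 0\le i\le k .
\]
Its operator norm is at most $C$.

\subsection{Random cubes and a maximal inequality}

Set $T=\lceil3/\eta\rceil$, $r=\lceil10\log_2H\rceil$ and $\Lambda=H^{1/(4T^2)}$. For a constant $\gamma\in(0,1)$, put $j=\lfloor\gamma r\rfloor$ and $J=(k+1)j$. By the entropy bound for binomial sums, we can choose $\gamma$, depending only on $T$ and $k$, so that
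\begin{equation}\label{eq:gamma}
 \sum_{i\le J}\binom ri\le\Lambda,\qquad (1+\gamma)^r\le\Lambda .
\end{equation}
The degrees and radii of the rounds are
\[
 D_t=2D\,\Gamma^t,\qquad \Gamma=\lceil16^{1/\gamma}/\gamma\rceil,\qquad \rho_t^2=H^{1-t/T}.
\]
In particular $N_{D_T}\le N^{2\Gamma^T}$ is polynomial in $N$.

A \emph{round-$t$ cube} is generated as follows. For each coordinate $i\in[m]$, draw a set $I_i\subseteq[r]$ by including each element independently with probability $1/(\gamma D_t)$. Then draw independent symbols $X_{i,a}$, for $a\in\{0,1\}^{I_i}$, from the $i$th marginal of $\cD$. The cube is
\[
 \cube=(x^\tau)_{\tau\in\{0,1\}^r},\qquad x^\tau_i=X_{i,\tau|_{I_i}} .
\]
It can be assembled from $2^r$ sampled contexts. Each vertex has law $\cD$, and the law of the cube is unchanged by the translations $\tau\mapsto\tau\oplus\tau_0$. The \emph{root} $x^0$ is independent of the remaining randomness, which we call the \emph{seed}. Combining a seed with a given context $x$ therefore samples a cube conditioned on $x^0=x$.

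A function on $\mathcal X$ restricts to a function of $\tau$. We write $\av$ for the average over $\tau$ and $\|g\|_\cube^2=\av\|g\|^2$. Let $\Pi_j$ and $\Pi_J$ project onto the Walsh characters in $\tau$ of degree at most $j$ and $J$. By Cauchy--Schwarz and \eqref{eq:gamma},
\begin{equation}\label{eq:nik}
 \max_\tau\|w(\tau)\|^2\le\Lambda\|w\|_\cube^2\qquad\text{whenever }w=\Pi_Jw .
\end{equation}
Let $g=\sum_{S\subseteq[m]}g_S$ be the orthogonal (Efron--Stein) decomposition under $\cD$. We write $g^{\le K}$ and $g^{>K}$ for the sums over $|S|\le K$ and $|S|>K$.

\begin{lemma}[Restriction to a cube]\label{lem:cube}
For a round-$t$ cube and a function $g$ with values in a Euclidean space:
\begin{itemize}
\item[(i)] if $g=g^{\le D_{t-1}}$, then $\E\max_\tau\|(g-\Pi_jg)(\tau)\|^2\le4^{-r}\|g\|_2^2$;
\item[(ii)] if $g=g^{>D_t}$, then $\E\|\av g\|^2\le\Lambda2^{-r}\|g\|_2^2$ and $\E\|\Pi_Jg\|_\cube^2\le\Lambda^22^{-r}\|g\|_2^2$.
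\end{itemize}
\end{lemma}

\begin{proof}
Condition on the sets $I_i$ and write $I_S=\bigcup_{i\in S}I_i$. Two vertices share coordinate $i$ when their indices agree on $I_i$, and otherwise have independent $i$th coordinates. Hence
\[
 \E\ip{g(x^\tau)}{g(x^{\tau'})}=\sum_S\|g_S\|_2^2\,\ind\{\tau=\tau'\text{ on }I_S\}.
\]
The Walsh coefficient of the restriction at $U\subseteq[r]$ thus has mean square
\[
 \sum_S\|g_S\|_2^2\,2^{-|I_S|}\,\ind\{U\subseteq I_S\}.
\]
Now average over the sets. Each element of $[r]$ lies in $I_S$ independently.

If $|S|\le D_{t-1}$, the inclusion probability is at most $1/(\gamma\Gamma)\le16^{-1/\gamma}$. Therefore $\Prob(|I_S|>j)\le2^r16^{-(j+1)/\gamma}\le8^{-r}$. This bounds $\E\|g-\Pi_jg\|_\cube^2$ by $8^{-r}\|g\|_2^2$. A maximum is at most $2^r$ times an average, which gives (i).

If $|S|>D_t$, the exclusion probability is at most $e^{-1/\gamma}\le\gamma$. Therefore $\E2^{-|I_S|}\le((1+\gamma)/2)^r\le\Lambda2^{-r}$. This bounds each coefficient, and summing at most $\Lambda$ coefficients gives (ii).
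\end{proof}

The next lemma keeps the failures of one round from spreading in the following round.

\begin{lemma}[Maximal inequality]\label{lem:max}
For every scalar function $\psi$, a round-$t$ cube satisfies
\begin{equation}\label{eq:max}
 \E\max_\tau\psi(x^\tau)^2\le6\Lambda\|\psi\|_2^2+3\cdot2^r\|\psi^{>D_{t-1}}\|_2^2 .
\end{equation}
Let $F\in[0,1]$ be any translation-invariant function of a round-$t$ cube, and let $\psi(x)=\E[F\mid x^0=x]$. Then a round-$(t+1)$ cube satisfies
\[
 \E\max_\tau\psi(x^\tau)^2\le9\Lambda\,\E F .
\]
\end{lemma}

\begin{proof}
With $g=\psi^{\le D_{t-1}}$, split the restriction of $\psi$ into $\Pi_jg$, $g-\Pi_jg$ and $\psi^{>D_{t-1}}$. Bound the first part by \eqref{eq:nik}, the second by Lemma~\ref{lem:cube}(i), and the third by summing over vertices. This proves \eqref{eq:max}.

For the second claim, put $g=\psi^{>D_t}$. Translation invariance and Lemma~\ref{lem:cube}(ii) give
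\[
 \|g\|_2^2=\E[F\,g(x^0)]=\E[F\av g]\le(\E F^2)^{1/2}(\Lambda2^{-r})^{1/2}\|g\|_2 .
\]
Thus $2^r\|g\|_2^2\le\Lambda\E F$. Also $\|\psi\|_2^2\le\E F$. Apply \eqref{eq:max} in round $t+1$.
\end{proof}

\begin{definition}[Accuracy]
A function $f$ from contexts to tables with entries in $[-3,3]$ is \emph{$(t,\beta)$-accurate} if
\[
 \E_\cD\min\{1,\|f-u\|^2/\rho_t^2\}\le\beta
\]
and, with probability at least $1-\beta$, \emph{every} vertex of a round-$(t+1)$ cube satisfies $\|f-u\|\le\rho_t$.
\end{definition}

The function $\psi=\|u_0-u\|^2/H$ is bounded by $C$, has degree at most $D_0$, and has mean at most $C\alpha$. By \eqref{eq:max} and Markov's inequality, $f_0=u_0$ is $(0,C\Lambda\alpha)$-accurate. Sections~\ref{sec:filter}--\ref{sec:median} prove the following step.

\begin{proposition}[One round]\label{prop:round}
Suppose that $f_{t-1}$ is $(t-1,\beta)$-accurate with $\beta\ge H^{1/T}\alpha$. Then, with probability at least $1-\delta/(2T)$, the function $f_t$ is $(t,C\Lambda^3\beta\log H)$-accurate.
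\end{proposition}

\subsection{A filter that keeps the good data}
\label{sec:filter}

Condition on the earlier rounds and write $f=f_{t-1}$ and $\rho=\rho_{t-1}\in[1,\sqrt H]$. Cubes are of round $t$ unless stated otherwise. Call $x$ \emph{live} if $\|f(x)-u(x)\|\le\rho$. A bar denotes conditional expectation under $P$ given $x$. Define the residual and its model second moment by
\[
 Y=L(x)\bigl(\mathbf n(y)-M(f(x))\bigr),\qquad V(x)=\E_{q_{f(x)}}YY^\top .
\]
We have $\|Y\|^2\le CH$ and $V\preceq CI$. At a live context, under $q_{u(x)}$, every unit projection of $Y$ is subgaussian with constant $C$ and has mean at most $C\rho$ in absolute value. Hence there are constants $C_2,C_3$ such that, for live $x$ and unit $e$,
\begin{equation}\label{eq:live}
 4\,\E_{q_{u(x)}}YY^\top\preceq C_2\rho^2I,\qquad
 q_{u(x)}\bigl(\ip{e}{Y}^2>C_3\rho^2\log H\bigr)\le H^{-6}.
\end{equation}

A \emph{weight} is a function $\omega(x,y)\in[0,1]$. Put
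\[
 b_\omega=\overline{\omega Y},\qquad S_\omega=\overline{\omega(YY^\top-V)},\qquad \rem(\omega)=\E_P(1-\omega).
\]
Both $Y$ and $YY^\top-V$ are centered under $q_f$ and have norm at most $CH$. So $\|b_\omega\|$ and $\|S_\omega\|$ are at most $CH\sum_y|\omega p-q_f|$ at each context. This sum is at most $1-\overline\omega+2\h(p,q_f)$. Moreover, $\E\,\h^2(p,q_f)\le2\alpha+4\rho^2\beta$ by Lemma~\ref{lem:tokens} and accuracy. Therefore
\[
 \|b_\omega\|_2^2+\|S_\omega\|_2^2\le CH^3(\rem(\omega)+\beta).
\]
Since $\Lambda^22^{-r}\le H^{-9}$, Lemma~\ref{lem:cube}(ii) now shows that the high-degree parts are negligible on cubes:
\begin{equation}\label{eq:leak}
 \E\|\Pi_Jb_\omega^{>D_t}\|_\cube^2+\E\|\av S_\omega^{>D_t}\|^2\le CH^{-6}(\rem(\omega)+\beta).
\end{equation}

We use the one-sided Huber penalty $\varphi(a)=\min_{b\ge0}\{b+(a-b)_+^2\}$. It is convex, nondecreasing and $1$-Lipschitz, it vanishes for $a\le0$, and $\varphi(1)=3/4$. Replacing $b$ by $b+a_1$ and using Young's inequality gives
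\begin{equation}\label{eq:huber}
 \varphi(a+a_1+a_2)\le(1+1/H)\varphi(a)+a_1+2Ha_2^2\qquad(a_1\ge0).
\end{equation}
For a symmetric matrix function $S$, define
\[
 \cJ(\omega;S)=\E_\cube\,\varphi\bigl(\rho^{-2}\lambda_{\max}(\av S)-C_2\bigr)+(C_3+2)(\log H)\rem(\omega).
\]
The filtering program is
\begin{equation}\label{eq:program}
 \text{minimize }\ \cJ(\omega;S_\omega^{\le D_t})\ \text{ over weights }\omega .
\end{equation}
It is convex and depends on $\omega$ only through polynomially many moments. This yields the following lemma, proved in Appendix~\ref{app:estimate}.

\begin{lemma}[Solving the program from samples]\label{lem:estimate}
With high probability and in polynomial time, the learner computes a polynomial $\widehat b$ for which some weight $\omega$ solves \eqref{eq:program} to within $\xi/H$ and satisfies $\|\widehat b-b_\omega^{\le D_t}\|_2^2\le\xi H^{-6}$.
\end{lemma}

Fix this $\omega$, and abbreviate $\cJ(\omega')=\cJ(\omega';S_{\omega'})$. For every weight $\omega'$, \eqref{eq:leak} and \eqref{eq:huber} show that each of $\cJ(\omega')$ and $\cJ(\omega';S_{\omega'}^{\le D_t})$ is at most $1+2/H$ times the other, plus $\beta/H$. Here we used that both dominate $\rem(\omega')$. Consequently
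\begin{equation}\label{eq:nearopt}
 \cJ(\omega)\le(1+5/H)\cJ(\omega')+C\beta/H\qquad\text{for every weight }\omega'.
\end{equation}

The good trajectories are those selected by
\[
 \omega^*(x,y)=\ind\{x\text{ is live},\ p(y\mid x)\le4q_{u(x)}(y)\}.
\]
Where $p>4q_u$ we have $p\le4(\sqrt p-\sqrt{q_u})^2$. So $1-\overline{\omega^*}\le4\Delta(x)$ at live contexts. Let $\nu=\omega^*(1-\omega)$ be the good mass that the filter discards.

\begin{lemma}\label{lem:filter}
$\cJ(\omega)\le C\beta\log H$ and $\E_P\nu\le C\beta/H$.
\end{lemma}

\begin{proof}
By \eqref{eq:live}, $S_{\omega^*}\preceq C_2\rho^2I$ at every context, so $\omega^*$ pays no Huber penalty. Also $\rem(\omega^*)\le5\beta$. Taking $\omega'=\omega^*$ in \eqref{eq:nearopt} proves the first claim.

For the second claim, restore the discarded good mass by taking $\omega'=\omega+\nu$. Write $\nu_\cube=\av\overline\nu$. Since $\nu p\le4q_u$ and $\nu$ vanishes off live contexts, the tail bound in \eqref{eq:live} gives, for every unit $e$,
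\[
 \av\overline{\nu\ip{e}{Y}^2}\le C_3\rho^2(\log H)\nu_\cube+CH\min\{\nu_\cube,4H^{-6}\}
 \le C_3\rho^2(\log H)\nu_\cube+CH^{-2}\sqrt{\nu_\cube}.
\]
The right side therefore bounds the increase of $\lambda_{\max}(\av S_\omega)$. Apply \eqref{eq:huber} with $a_1=C_3(\log H)\nu_\cube$ and $a_2=CH^{-2}\sqrt{\nu_\cube}$. The removal term of $\cJ$ decreases by $(C_3+2)(\log H)\E_P\nu$, so for large $H$,
\[
 \cJ(\omega+\nu)\le(1+1/H)\cJ(\omega)-(\log H)\E_P\nu .
\]
Together with \eqref{eq:nearopt}, this gives $(\log H)\E_P\nu\le C(\cJ(\omega)+\beta)/H$. The first claim finishes the proof.
\end{proof}

The factor $1/H$ in this lemma is essential. The filter may discard mass of order $\beta$, but it cannot spread that loss over the good data.

\subsection{Recovering logits from local moments}

On a fixed cube, consider the convex set of corrections
\[
 \mathcal K=\{w:\ w=\Pi_jw,\ \text{ all entries of }u_0+w\text{ lie in }[-3,3]\text{ at all vertices}\}.
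\]
It is a polytope of polynomial size and contains $0$.

\begin{lemma}[Local inversion]\label{lem:invert}
Given a cube and a function $\mu=\Pi_J\mu$ on it, one can compute in polynomial time a point $\widehat w\in\mathcal K$ such that, for every $w^\circ\in\mathcal K$,
\[
 \|\widehat w-w^\circ\|_\cube\le C\,\|\mu-\Pi_JLM(u_0+w^\circ)\|_\cube+\sqrt\xi .
\]
\end{lemma}

\begin{proof}
Expand $\widetilde\sigma(a+b)=\sum_{i=0}^ka^i\widetilde\sigma_i(b)$, where each $\widetilde\sigma_i$ has degree at most $k$. For $w\in\mathcal K$ define a linear operator by
\[
 (\mathcal T_wX)_{h,s}=\Pi_j\Bigl[X_{0,h,s,1}-\sum_{i=0}^k\widetilde\sigma_i(w_{h,s})\,(X_{i,h,s,0}+X_{i,h,s,1})\Bigr].
\]
Its norm is at most $C$. The multipliers have Walsh degree at most $kj$, so $\mathcal T_w=\mathcal T_w\Pi_J$.

Put $a=u_0+w$ and $a^\circ=u_0+w^\circ$. We have $M(a)_{h,s,1}=\pi(a)_{h,s}\sigma(a_{h,s})$. With entrywise products, it follows that
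\[
 G(w):=\mathcal T_wL\bigl(M(a^\circ)-M(a)\bigr)
 =\Pi_j\Bigl[\pi(a^\circ)\bigl(\sigma(a^\circ)-\sigma(a)\bigr)+\bigl(\pi(a^\circ)-\pi(a)\bigr)\bigl(\sigma(a)-\widetilde\sigma(a)\bigr)\Bigr].
\]
Take the inner product with $w^\circ-w=a^\circ-a$, which is fixed by $\Pi_j$. The first term contributes at least $c_1\|w^\circ-w\|_\cube^2$. By the choice of $\widetilde\sigma$, the second contributes at most half as much in absolute value. Thus
\[
 \ip{G(w)}{w^\circ-w}_\cube\ge\tfrac{c_1}2\|w^\circ-w\|_\cube^2,\qquad \|G(w)\|_\cube\le C\|w^\circ-w\|_\cube .
\]
For a small constant $\iota>0$, this gives $\|w+\iota G(w)-w^\circ\|_\cube\le(1-c)\|w-w^\circ\|_\cube$.

Starting from $0$, iterate
\[
 w\leftarrow\operatorname{Proj}_{\mathcal K}\bigl(w+\iota\,\mathcal T_w(\mu-LM(u_0+w))\bigr).
\]
The direction used differs from $G(w)$ by at most $C\|\mu-\Pi_JLM(a^\circ)\|_\cube$, and projection is nonexpansive. So $O(\log(H/\xi))$ steps, with projections computed to accuracy $c\sqrt\xi$, give the claim.
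\end{proof}

On each cube the learner applies the lemma with $\mu=\Pi_J(\widehat b+LM(f))$ and obtains the local fit $\widehat u_\cube=u_0+\widehat w$.

\begin{lemma}[Local fits are accurate]\label{lem:local}
There is a translation-invariant function $F\in[0,1]$ of the cube such that
\[
 \min\Bigl\{1,\ \max_\tau\|\widehat u_\cube(\tau)-u(x^\tau)\|^2/\rho_t^2\Bigr\}\le F,\qquad \E F\le C\Lambda^2\beta\log H .
\]
\end{lemma}

\begin{proof}
Let $w^*=u-u_0$ and $w^\circ=\Pi_jw^*$, and put
\[
 E_1=\max_\tau\|w^*-w^\circ\|^2,\qquad E_2=\|\Pi_J(\widehat b-b_\omega)\|_\cube^2 .
\]
Lemmas~\ref{lem:mle} and \ref{lem:cube}(i) give $\E E_1\le\beta$. Lemma~\ref{lem:filter} gives $\rem(\omega)\le C\beta$, so \eqref{eq:leak} and Lemma~\ref{lem:estimate} give $\E E_2\le\beta$.

Call the cube \emph{clean} if all its vertices are live, $E_1\le1$, and $\lambda_{\max}(\av S_\omega)\le(C_2+1)\rho^2$. By the accuracy of $f$ and Lemma~\ref{lem:filter},
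\[
 \Prob(\text{not clean})\le2\beta+\tfrac43\cJ(\omega)\le C\beta\log H .
\]

Fix a clean cube, and let $g=\E_{q_u}Y=L(M(u)-M(f))$ be the ideal residual mean. For a Walsh character $\chi$ and a unit vector $e$,
\[
 \av\chi\ip{e}{b_\omega-g}=\av\chi\sum_y\ip{e}{Y}\,(\sqrt{\omega p}-\sqrt{q_u})(\sqrt{\omega p}+\sqrt{q_u}).
\]
At a live context,
\[
 \sum_y(\sqrt{\omega p}-\sqrt{q_u})^2\le2\Delta+2(1-\overline\omega)\le10\Delta+2\overline\nu .
\]
Cleanness, $V\preceq CI$ and \eqref{eq:live} give $\av\sum_y\ip{e}{Y}^2(\omega p+q_u)\le C\rho^2$. Apply Cauchy--Schwarz, and sum over the at most $\Lambda$ characters of degree at most $J$:
\[
 \|\Pi_J(b_\omega-g)\|_\cube^2\le C\Lambda\rho^2(\av\Delta+\nu_\cube).
\]

On a clean cube $w^\circ\in\mathcal K$, and
\[
 \mu-\Pi_JLM(u_0+w^\circ)=\Pi_J\bigl[(\widehat b-b_\omega)+(b_\omega-g)+L(M(u)-M(u_0+w^\circ))\bigr].
\]
The last summand has squared norm at most $CE_1$. Lemma~\ref{lem:invert} and \eqref{eq:nik} therefore yield
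\begin{equation}\label{eq:local}
 \max_\tau\|\widehat u_\cube-u\|^2\le C\Lambda^2\rho^2(\av\Delta+\nu_\cube)+C\Lambda(E_1+E_2+\xi).
\end{equation}

Let $F=1$ on cubes that are not clean. On clean cubes, let $F$ be the right side of \eqref{eq:local} divided by $\rho_t^2$ and capped at $1$. Every quantity in this definition is translation invariant. Since $\rho^2/\rho_t^2=H^{1/T}$ and $\rho_t\ge1$,
\[
 \E F\le C\beta\log H+C\Lambda^2H^{1/T}(\alpha+\beta/H)+C\Lambda\beta .
\]
The hypothesis $H^{1/T}\alpha\le\beta$ completes the proof.
\end{proof}

\subsection{Medians and the proof of Theorem~\ref{thm:main}}
\label{sec:median}

For a context $x$, each stored seed gives a cube rooted at $x$ and a candidate table $\widehat u_\cube(0)$. The \emph{metric median} $f_t(x)$ is the candidate that is the center of the smallest ball containing more than half of the candidates. If some ball of radius $R$ around $u(x)$ contains more than half of them, then this smallest ball has radius at most $2R$. The two balls share a candidate, so $\|f_t(x)-u(x)\|\le3R$.

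\begin{proof}[Proof of Proposition~\ref{prop:round}]
Take $F$ from Lemma~\ref{lem:local} and put $\psi(x)=\E[F\mid x^0=x]$. By Markov's inequality, a random seed satisfies $F\le4\psi(x)$ at a given $x$ with probability at least $3/4$. Since $\log|\mathcal X|\le N$, Hoeffding's inequality and a union bound show that, with probability $1-\delta/(4T)$, more than half of the stored seeds do so at every $x$ in the support of $\cD$. We allow the same failure probability in Lemma~\ref{lem:estimate}.

If $4\psi(x)<1$, the candidates from these seeds lie within $2\rho_t\sqrt{\psi(x)}$ of $u(x)$. In all cases, then,
\[
 \min\{1,\|f_t(x)-u(x)\|^2/\rho_t^2\}\le36\,\psi(x).
\]
The mean of the left side is at most $36\,\E F$. Any context with $\|f_t-u\|>\rho_t$ has $\psi\ge1/36$. By Lemma~\ref{lem:max}, a round-$(t+1)$ cube contains such a context with probability at most $36^2\cdot9\Lambda\,\E F$. Both bounds are at most $C\Lambda^3\beta\log H$.
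\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the initial fit with failure probability $\delta/2$. Start from $\beta_0=C\Lambda H^{1/T}\alpha$ and apply Proposition~\ref{prop:round} $T$ times. With probability at least $1-\delta$, the function $f_T$ is $(T,\beta_T)$-accurate, where
\[
 \beta_T\le C(C\log H)^T\Lambda^{3T+1}H^{1/T}\alpha\le C(C\log H)^TH^{2/T}\alpha=O_{\eta,\ell}(H^\eta\alpha).
\]
Since $\rho_T=1$, the triangle inequality and Lemma~\ref{lem:tokens} give
\[
 \h^2(P,\widehat P)\le2\,\OPT+2\,\E\min\{2,\|f_T-u\|^2/8\}\le2\,\OPT+4\beta_T .
\]
Choose $\xi$ to be a small constant multiple of $\varepsilon H^{-\eta}$. This proves the error bound.

One evaluation of $f_t$ uses one local inversion per seed, and evaluates $f_{t-1}$ at $2^r\le2H^{10}$ contexts per seed. The recursion has constant depth $T$, so evaluation takes polynomial time. Each round solves one program of size polynomial in $N_{D_T}\le N^{2\Gamma^T}$, $H$, $1/\xi$ and $\log(1/\delta)$. The constants $T$ and $\Gamma$ depend only on $\eta$ and $\ell$.
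\end{proof}

\section{Computational lower bounds on the same class}

This section proves Proposition~\ref{prop:lower}. It uses only known reductions and is included to show that Theorem~\ref{thm:main} is sharp.

\subsection{Proper learners}

The proof of \cite[Theorem~2]{jiang} gives constants $c,\varepsilon_0,C_0>0$ with the following property. For each integer $q\ge2$ and $H=C_0q^2$, a proper learner that guarantees $\varepsilon_0+c\sqrt H\,\OPT$ with probability $9/10$ on a family of Label Cover instances, in time polynomial in the graph size, would put NP in BPP.

In that family a context consists of a random edge, a constant number of independent residues modulo $q$, and an independent sign. Contrasts do not depend on the tokens. Each contrast coordinate is a sum of functions of the edge, one residue and the sign. These are product instances of degree $3$ and memory $0$, and $N$ is polynomial in the graph size. This proves (a).

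\subsection{Unrestricted learners}

We interpolate parity near the middle of its range, as Daniely does for halfspaces \cite{daniely}, and encode the label in a small token bias, as in \cite{rohatgi}.

Fix $A$, and put $a=\min\{1/4,\,c_0/(4A+4)\}$. Take a large even $k$, let $D=2\lfloor ak\rfloor$, and use the noise rate $e^{-a^2k}$. Interpolate $i\mapsto(-1)^i$ at the integers $i$ with $|i-k/2|\le D/2$. By Newton's formula the interpolant is bounded by $8^k$ on $\{0,\dots,k\}$. Evaluate it at the Hamming weight of the $k$ relevant bits. The result is a polynomial of degree at most $D$ whose Walsh coefficients have $\ell_1$ norm at most $B=12^k$. By Hoeffding's inequality, it equals the parity except with probability $2e^{-a^2k}$.

Let contexts be uniform, let $z_h$ list all parities of at most $D$ bits, use action features $\pm z_h/2$, and let $\Theta$ be the unit $\ell_1$ ball. Convert a noisy example with label $b\in\{-1,1\}$ into $H=CB^2$ independent tokens of logit $b/B$. The interpolant divided by $B$ is feasible, so $\OPT\le6e^{-a^2k}$. For large $C$, the majority token reveals $b$ with probability at least $0.99$.

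If $\eta<a^2/\ln144$, then $H^\eta\OPT\to0$ as $k\to\infty$. For large $k$, a learner with factor $O(H^\eta)$ and accuracy $10^{-3}$ therefore comes within total variation $0.05$ of the target, with probability $9/10$. The majority of one generated sequence then predicts the parity with overall probability at least $2/3$. We have $d\le N=O(m^{D})$, and each oracle call costs $\widetilde O(d)$. The total time is $\widetilde O(m^{D(2A+1)})=O(m^{c_0k})$, contrary to the assumption. This proves (b).

\section{Discussion and open problems}
\label{sec:discussion}

\emph{General context laws.} Independence is used to construct the cubes and to analyze low-degree projections. It can be relaxed to a mixture of polynomially many product laws, provided the component of a context can be sampled from its posterior. One learns separately on each component of non-negligible mass and applies the joint convexity of $\h^2$. For arbitrary context laws we know no substitute for Lemma~\ref{lem:cube}. Our theorem shows that a lower bound $H^c$ with one $c>0$ for all efficient learners, if it exists, needs instances outside this class.

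\emph{Long memory.} Bounded memory is used through Lemma~\ref{lem:tokens} and to keep the tables small. With unrestricted dependence on the prefix, the first tokens can encode an arbitrary context law. Removing this restriction therefore includes the previous problem.

\emph{The cost of a small exponent.} For fixed $\ell$, our proof gives running-time exponent $2^{O(\eta^{-4})}$. The reduction above forces only $\Omega(\eta^{-1/2})$. The true tradeoff is open.

\appendix
\section{Supporting proofs for Theorem~\ref{thm:main}}
\label{app}

In this appendix, and in Lemmas~\ref{lem:mle} and \ref{lem:estimate}, ``with high probability'' means with any prescribed failure probability $\delta'$, at a cost polynomial in $\log(1/\delta')$.

\subsection{Proof of Lemma~\ref{lem:tokens}}

Each token value has conditional probability at least $\sigma(-3)$, which gives the bound on $\pi$.

Write $\ip{e}{\mathbf n}=\sum_he_h(s_h,y_h)$ and $c_h=\max|e_h|$, so that $\sum_hc_h^2\le\|e\|^2$. Couple the continuations of two prefixes of length $h$ using common uniform variables. At each step both emit $1$ with probability at least $\sigma(-3)$. After $\ell$ consecutive such steps they agree forever. Their $(\ell+1)$-grams at position $h'\ge h$ therefore differ with probability at most $C\vartheta^{h'-h}$, for some $\vartheta<1$ depending on $\ell$.

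The Doob martingale of $\ip{e}{\mathbf n}$ thus has $h$th increment at most $C\sum_{h'\ge h}\vartheta^{h'-h}c_{h'}$ in absolute value. By Young's convolution inequality, the squares of these bounds sum to at most $C\|e\|^2$. Azuma's argument gives the exponential moment.

Since $\sigma'\le1/4$, the chain rule gives $\h^2(q_a,q_{a'})\le\KL(q_{a'}\|q_a)\le\|a-a'\|^2/8$. The entropy variational inequality gives
\[
 \ip{e}{M(a')-M(a)}\le\KL(q_{a'}\|q_a)+C\|e\|^2 .
\]
Optimizing over $e$ proves the Lipschitz bound. \qed

\subsection{Proof of Lemma~\ref{lem:mle}}

The population log loss $\mathcal L(\theta)$ is convex. Its sample gradients and the diameter of $\Theta$ are polynomially bounded. Projected stochastic gradient descent therefore finds, with high probability, a parameter $\theta_0$ with $\mathcal L(\theta_0)\le\mathcal L(v)+\xi$.

Let $w=u_0-u$. The logistic loss is strongly convex on $[-2,2]$, so
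\[
 \xi\ge\E_P\sum_h\Bigl[w_{h,s_h}\bigl(\sigma(u_{h,s_h})-y_h\bigr)+c\,w_{h,s_h}^2\Bigr].
\]
Given $x$, the sum has absolute value at most $C\sqrt H\|w\|$. Under $q_u$ its linear part has mean zero, and its quadratic part has mean at least $c\|w\|^2$ by the lower bound on $\pi$. Changing measure from $q_u$ to $p$ costs at most $C\sqrt H\|w\|\sqrt{\Delta(x)}$. Averaging over $x$ gives
\[
 c\|w\|_2^2\le\xi+C\sqrt{H\,\OPT}\,\|w\|_2 ,
\]
and hence $\|w\|_2^2\le CH\alpha$. \qed

\subsection{Proof of Lemma~\ref{lem:estimate}}
\label{app:estimate}

\paragraph{Approximating the low-degree projection.}
Put $K=D_t$ and $n_0=N_K$. Let $\Phi(x)\in\{0,1\}^{n_0}$ list the monomial indicators of degree at most $K$, and let $G=\E\Phi\Phi^\top$. For any inverse-polynomial $\zeta>0$, add $\zeta I$ to an empirical estimate of $G$. With high probability the result $G'$ satisfies
\[
 \tfrac\zeta2I\preceq G'-G\preceq\tfrac{3\zeta}2I .
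\]
Define $\mathcal Rg=\Phi^\top G'^{-1}\E[\Phi g]$, acting entrywise on vectors and matrices.

For a bounded scalar function $g$, each Efron--Stein component with $|S|\le K$ satisfies $|g_S|\le2^{|S|}\|g\|_\infty\le n_0\|g\|_\infty$. So $g^{\le K}=\Phi^\top a$ with $\|a\|^2\le n_0^3\|g\|_\infty^2$, and $\E[\Phi g]=Ga$. Using $G\preceq G'$ and $G'\succeq\frac\zeta2I$,
\[
 \|\mathcal Rg-g^{\le K}\|_2^2\le a^\top(G'-G)G'^{-1}(G'-G)a\le5\zeta n_0^3\|g\|_\infty^2 .
\]
Taking $\zeta$ small, we can replace $b_\omega^{\le K}$ and $S_\omega^{\le K}$ by $\mathcal Rb_\omega$ and $\mathcal RS_\omega$ with any inverse-polynomial $L^2$ error, uniformly over weights. Since $\varphi$ is $1$-Lipschitz and $\rho\ge1$, the objective in \eqref{eq:program} changes by at most that error.

\paragraph{Optimizing over moments.}
Consider the statistic
\[
 \Psi=\bigl(1,\ \Phi\otimes Y,\ \Phi\otimes(YY^\top-V)\bigr).
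\]
It has polynomial dimension and polynomially bounded norm, and it can be evaluated in polynomial time. The modified objective is a convex function of the vector $\E_P[\omega\Psi]$, with a polynomial Lipschitz constant. The coefficients of $\mathcal Rb_\omega$ are a linear function of the same vector, with polynomial norm.

Draw fresh trajectories $o_1,\dots,o_n$ and compare the compact convex sets
\[
 Z=\{\E_P[\omega\Psi]:0\le\omega\le1\},\qquad
 \widehat Z=\Bigl\{\frac1n\sum_i\omega_i\Psi(o_i):0\le\omega_i\le1\Bigr\}.
\]
Their support functions in direction $e$ are the population and empirical means of $\ip{e}{\Psi}_+$. Hoeffding's inequality and a net of the unit sphere show that, for polynomial $n$, these functions agree uniformly to any prescribed inverse-polynomial accuracy. The Hausdorff distance between $Z$ and $\widehat Z$ is then equally small.

A second net argument, over the bounded set of moment vectors, lets us replace the expectation over cubes by an average over polynomially many sampled cubes. The learner minimizes the resulting explicit convex function of $(\omega_i)\in[0,1]^n$ by projected subgradient descent. It forms $\widehat b$ by applying the linear map for $\mathcal Rb_\omega$ to the moment vector it finds.

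For the analysis, choose a weight $\omega$ whose moment vector is the point of $Z$ nearest to the one found. All errors above can be made inverse-polynomially small. So this weight solves \eqref{eq:program} to within $\xi/H$ and satisfies $\|\widehat b-b_\omega^{\le K}\|_2^2\le\xi H^{-6}$. \qed

\end{document}
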